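# Narrow graph neural networks are universal but exponentially slow

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the width of graph neural networks, meaning the number of reals that a node keeps between two rounds of aggregation. We show that losing a constant factor in width can cost an exponential factor in depth. For every $W$ and $k$, there is an $L$-layer ReLU network with mean aggregation and width $O_k(W)$ that no network of width $W$ approximates with fewer than $k^{L-1}$ layers. The bound holds even when the narrow network has arbitrary continuous updates, exact arithmetic and injective aggregation. Conversely, exponential depth suffices. Given $d$ input features, one extra channel and one scalar aggregation per layer approximate any such network with $2^{O(L)}$ layers, uniformly over graphs of all sizes.

## 1 Introduction

A graph neural network (GNN) can lose information at two places: a) the aggregation function, which summarizes the states of a node's neighbors, and b) the node's own state, which must fit in a fixed number of channels.

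Most theory concerns the first. With injective aggregation, a GNN is as discriminative as the Weisfeiler-Lehman (WL) test [2, 3]. Seo, Loukas and Perraudin [1] objected that injectivity up to a fixed precision needs exponentially many outputs, and they proposed aggregation functions of bounded capacity instead. Their analysis treats one aggregation at a time. A deep network can query the same neighborhood repeatedly, which raises two questions. Can layers of bounded capacity recover everything that wide layers compute? If so, how many are needed?

Our first contribution is an exponential lower bound on the number of layers. We construct one ReLU layer and iterate it $L$ times. Any network that is narrower by a suitable constant factor needs exponentially many layers to approximate the result. The narrow network may see the entire distribution of its neighbors' states, so a better aggregation function does not help it.

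Our second contribution is that narrow networks are nonetheless universal. A single channel beyond the input features suffices, for any radius, accuracy and graph size. The construction uses $2^{O(L)}$ layers, so the worst-case cost of narrowing is $2^{\Theta(L)}$.

Third, we show that the cost is only polynomial in $n$ on graphs with at most $n$ nodes. The exponential size of our hard instances is therefore unavoidable.

### 1.1 The results in view of the literature

One group of works bounds the dimension of a *single aggregation*. With continuous features, this dimension must grow with the size of the multiset, both for injectivity [4, 7] and for approximation [5, 6]. Several of these proofs use the Borsuk–Ulam theorem. Some regularity assumption is needed: the argument in [1] compares cardinalities, but all finite powers of a countably infinite set have the same cardinality. We assume continuity.

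A second group shows that, for discrete features, one real channel attains the WL test with no extra depth [7, 8, 9]. These results give no margin that is uniform in the graph size. Our hard instances also have discrete features. Asking for a margin, as [1] proposed, thus changes the required depth from linear to exponential.

A third group trades width for depth. The closest lower bounds are those of Loukas [10, 11], who bounds the product of depth and width by counting communicated bits. In such a bound, halving the width at most doubles the required depth. For feed-forward networks, depth can be exponentially more efficient than width [12]. Lu et al. [13] asked about the converse, and Vardi et al. [14] showed that wide ReLU networks have narrow approximations, in a distributional sense, with polynomial overhead. To our knowledge, Theorem 2.1 is the first exponential advantage of width over depth in message passing.

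Universality at bounded width is known for feed-forward and residual networks [15, 16] and for transformers acting on one set of tokens [17]. On a graph, a node must also preserve its own partial result while it computes for its neighbors. We achieve this with the compute–use–uncompute pattern of Barrington, Ben-Or and Cleve, and catalytic computation [18, 19, 20].

The lower bound resembles time–space trade-offs for pebbling [21]. Those restrict what may be stored, and algebraic algorithms can beat pebbling bounds [22]. Our proof allows any continuous encoding. It uses alternating sums over cubes, a device from communication complexity [23, 24] and from the theory of superpositions [25]. The new step is to nest these cubes, so that each level hides information for $k$ times as long as the previous one.

**Notation.** A graph has a finite node set, features $x_v\in[-1,1]^d$, and directed weights $p_{vu}\ge0$ with $\sum_u p_{vu}=1$. A *simple* graph is undirected, unweighted and without isolated nodes, and has $p_{vu}=1/\deg(v)$ on its edges. We write $(\mathtt{mean}\,f)(v)=\sum_u p_{vu}f(u)$. Unmarked norms are Euclidean, and $P_\Lambda$ is the orthogonal projection onto a subspace $\Lambda$.

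## 2 The discrimination capacity of narrow networks

We use a permissive model, in which only the state is limited.

**Definition 2.1.** A *network* of width $W$ and depth $T$ computes states $h_t(v)\in\mathbb R^W$ by
$$
h_0(v)=E(x_v),\qquad h_{t+1}(v)=F_t\Big(h_t(v),\ \sum_u p_{vu}\,\delta_{h_t(u)}\Big),
$$
and outputs the first coordinate of $h_T(v)$. Here $\delta_h$ is a point mass and $E$ is continuous. Each $F_t$ is jointly continuous in the state and the measure, where probability measures on each compact set carry the weak topology.

The second argument of $F_t$ is the full distribution of neighbor states. The definition therefore covers attention, normalized versions of the smooth projective histograms of [1], and averages of continuous messages of any dimension.

**Definition 2.2.** A network is *plain* if $E$ is a ReLU multi-layer perceptron (MLP) and each update applies a ReLU MLP to the pair $\big(h_t(v),(\mathtt{mean}\,h_t)(v)\big)$.

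### 2.1 An exponential depth lower bound

**Theorem 2.1.** *Fix integers $k\ge2$ and $W\ge1$. There are plain networks $\mathcal N_1,\mathcal N_2,\dots$ with scalar features, outputs in $[0,1]$ and width at most $6k^42^kW$. The network $\mathcal N_L$ has depth $L$, and the same three MLPs are used for all $L$. For every network $\mathcal M$ of width $W$ and depth less than $k^{L-1}$, the following hold.*

1. *There are two weighted graphs with $2^{O(L)}$ nodes that differ only in the weights leaving one node $v$. The network $\mathcal M$ gives every node the same state in both graphs, whereas $\mathcal N_L$ outputs $0$ at $v$ in one graph and $1$ in the other.*
2. *Over simple graphs, $\ \sup_{G,v}|\mathcal M(G,v)-\mathcal N_L(G,v)|\ge1/2$.*

*The implicit constant depends only on $k$ and $W$.*

(Proofs are in the appendices.) The constant function $1/2$ already achieves error $1/2$. Below the stated depth, the narrow network therefore does no better than ignoring its input. For $k=2$, the gap is exponential at a width ratio of at most $384$. As the ratio grows, the base of the exponential grows at least logarithmically with it.

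### 2.2 Universality with bounded width

The loss can always be repaired by adding layers. Call a plain network *thin* if its state is $(\rho_v,x_v)\in\mathbb R^{1+d}$, the register $\rho$ starts at zero, and every layer has the form
$$
\rho_v\leftarrow\rho_v+\alpha\,\mathrm{ReLU}(\rho_v)+\beta\,(\mathtt{mean}\,\rho)(v)+\langle\theta,x_v\rangle+\theta_0 .
\tag{1}
$$

**Theorem 2.2.** *For every network $\mathcal N$ and every $\varepsilon>0$, some thin network is within $\varepsilon$ of $\mathcal N$ at every node of every graph. If $\mathcal N$ is plain and has depth $L\ge1$, then $C^L$ layers suffice. The constant $C$ depends only on the sizes of the MLPs in $\mathcal N$, and not on $\varepsilon$. Networks of width less than $d$ are not universal at any depth.*

The minimum width for universality is thus $d$ or $d+1$. The network $\mathcal N_L$ can be approximated with two channels and $2^{O(L)}$ layers, and even with $W$ channels it requires $2^{\Omega(L)}$ layers.

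When the graph size is bounded, a different simulation applies.

**Theorem 2.3.** *Let $\mathcal N$ be a plain network of width $w$ and depth $L\ge1$ with outputs in $[0,1]$, and let $0<\varepsilon<1$. Some network of width $d+2$ and depth $O(nw^2L^2/\varepsilon)$ is within $\varepsilon$ of $\mathcal N$ on all graphs with at most $n$ nodes.*

**In practice.** Both simulations use numbers of very different magnitudes, so they establish expressibility only. The lower bound allows exact arithmetic and unbounded weights, and it applies to every choice of trained parameters.

## 3 A neural network that is hard to narrow

### 3.1 The repeated layer

Set
$$
m=k2^{k-1}W+1,\qquad q=3k^2m,\qquad w=2kq,
$$
so that $w+1\le6k^42^kW$. Split $\mathbb R^w$ into coordinate blocks $Y_1,\dots,Y_k$ of dimension $2q$, and write $y=(y^1,\dots,y^k)$. Define $Q:\mathbb R^w\to\mathbb R^w$ by
$$
Q_{j,e}(y)=\sum_{s=1}^{q}s^{e}\;y^1_s\cdots y^{k-1}_s\;y^k_{s+j},\qquad 1\le j\le q,\quad 0\le e<2k .
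\tag{2}
$$
This map is linear in each block.

Appendix A fixes constants $\eta,r>0$ that depend only on $k$ and $W$. Choose a ReLU MLP $\Psi$ such that
$$
\Psi(-x,y)=-\Psi(x,y),\qquad \|\Psi(1,y)-Q(y)\|\le\eta\ \text{ whenever }\|y\|\le\sqrt k .
\tag{3}
$$
To obtain one, approximate $xQ(y)$ and take the part that is odd in $x$. Also choose an odd piecewise linear map $\gamma:[-1,1]\to\mathbb R^w$ for which $\gamma(j/w)$ is the $j$-th standard basis vector.

The network $\mathcal N_L$ keeps the state $(g_\ell(v),x_v)$, where
$$
g_0(v)=\gamma(x_v),\qquad g_{\ell+1}(v)=\Psi\big(x_v,\ (\mathtt{mean}\,g_\ell)(v)/r\big).
$$
After $L-1$ such layers, a final layer outputs
$$
\min\big\{1,\ 4\,\|(\mathtt{mean}\,g_{L-1})(v)\|_1/\eta\big\}.
\tag{4}
$$

### 3.2 Why narrow networks fall behind

Take $k=2$. Suppose that, for every short window of layers, we can reweight a node's neighbors so that the wide network notices while the narrow one receives unchanged messages during that window. Choose such reweightings $a$ and $b$ for two consecutive windows, and form four nodes with reweightings $\pm a\pm b$.

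The narrow network may already know the sign of $a$ when the first window opens. It stores only $W$ numbers, however. A Borsuk–Ulam argument gives a choice of $a$ and $b$ for which its state at that moment ignores the sign of $a$, and its state at the start of the second window ignores the sign of $b$.

The alternating sum of the four nodes is then invisible throughout both windows. The wide network still detects it, because $Q$ contains products of $a$ and $b$. One additional wide layer has doubled the window.

### 3.3 Additional considerations

**Other aggregation functions.** On our weighted graphs the weighted sum equals the mean, so part 1 of Theorem 2.1 covers it. Part 2 needs normalized aggregation, and its graphs have large degrees that depend on $\mathcal M$. We prove no lower bound for unnormalized sums on simple graphs, or for networks with global communication between layers.

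**Graph classification.** In part 1, all node states of $\mathcal M$ agree across the two graphs, so no readout of those states separates them. Summing the outputs of $\mathcal N_L$ separates them by $1$.

## 4 Conclusion

Bounded-capacity layers can approximate everything that message passing with normalized aggregation computes, but they may need exponentially many rounds. The obstruction lies in the node state and persists under injective aggregation. Two quantitative questions remain: the best base of the exponential as a function of the two widths, and whether width $d$ is already universal.

## References

[1] Y. Seo, A. Loukas, N. Perraudin. Discriminative structural graph classification. arXiv:1905.13422, 2019.

[2] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[3] C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.

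[4] G. Corso, L. Cavalleri, D. Beaini, P. Liò, P. Veličković. Principal neighbourhood aggregation for graph nets. NeurIPS, 2020.

[5] E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. JMLR, 2022.

[6] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

[7] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[8] C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. ICML, 2024.

[9] D. Kojelis, C. Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.

[10] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[11] A. Loukas. How hard is to distinguish graphs with graph neural networks? NeurIPS, 2020.

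[12] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[13] Z. Lu, H. Pu, F. Wang, Z. Hu, L. Wang. The expressive power of neural networks: a view from the width. NeurIPS, 2017.

[14] G. Vardi, G. Yehudai, O. Shamir. Width is less important than depth in ReLU neural networks. COLT, 2022.

[15] B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[16] H. Lin, S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. NeurIPS, 2018.

[17] T. Furuya, M. de Hoop, G. Peyré. Transformers are universal in-context learners. ICLR, 2025.

[18] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. JCSS, 1989.

[19] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput., 1992.

[20] H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. STOC, 2014.

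[21] T. Lengauer, R. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. JACM, 1982.

[22] J. Cook, I. Mertz. Tree evaluation is in space O(log n · log log n). STOC, 2024.

[23] H. Abelson. Lower bounds on information transfer in distributed computations. JACM, 1980.

[24] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS, 1992.

[25] V. Ismailov. On the representation by linear superpositions. J. Approx. Theory, 2008.

[26] E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. Ergodic Theory Dynam. Systems, 1988.

[27] R. Roth. Maximum-rank array codes and their application to crisscross error correction. IEEE Trans. Inf. Theory, 1991.

[28] S. Kopparty, G. Moshkovitz, J. Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. CCC, 2020.

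[29] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. SIAM J. Math. Anal., 2021.

## A Proof of Theorem 2.1

Put $\kappa=km-1$ and $p=w-\kappa$. For $\sigma\in\{\pm1\}^k$ and $a=(a_1,\dots,a_k)$, write $\sigma a=(\sigma_1a_1,\dots,\sigma_ka_k)$. Let $\chi_S(\sigma)=\prod_{i\in S}\sigma_i$, and let $\chi(\sigma)=\sigma_1\cdots\sigma_k$.

### A.1 Two preliminary lemmas

The first is a standard Borsuk–Ulam theorem for products of spheres [26].

**Lemma A.1.** *Let $f_1,\dots,f_N$ be continuous real functions on $(\mathbb S^{m-1})^k$, with $N<m$. Suppose that $f_j(\sigma a)=\chi_{S_j}(\sigma)f_j(a)$ for nonempty sets $S_j$. Then the $f_j$ have a common zero.*

*Proof.* The functions define a section of a sum of line bundles over $(\mathbb{RP}^{m-1})^k$. The top Stiefel–Whitney class of this sum is
$$
\prod_{j=1}^N\sum_{i\in S_j}X_i\ \in\ \mathbb F_2[X_1,\dots,X_k]/(X_1^m,\dots,X_k^m).
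$$
The product is a nonzero polynomial of degree $N<m$, so it is nonzero in the quotient. Hence every section vanishes somewhere. ∎

The second says that $Q$ stays nondegenerate when some input directions are lost. The diagonal pattern in (2) follows Roth's codes [27], and the dimension count is of the kind used for geometric rank [28].

**Lemma A.2.** *There is $\eta\in(0,1]$ with the following property. Let $U_i\subseteq Y_i$ be subspaces of codimension $\kappa$, and let $\Lambda\subseteq\mathbb R^w$ be a subspace of dimension $km$. Then there are $m$-dimensional subspaces $A_i\subseteq U_i$ such that*
$$
\|P_\Lambda Q(a_1+\dots+a_k)\|\ge2\eta\qquad\text{for all unit vectors }a_i\in A_i .
$$

*Proof.* For $a_i\in Y_i$, let $\pi(a_1,\dots,a_{k-1})\in\mathbb R^q$ be the entrywise product of the first $q$ coordinates of these vectors. For $\lambda\ne0$,
$$
\langle\lambda,Q(a_1+\dots+a_k)\rangle=\pi(a_1,\dots,a_{k-1})^{\top}M_\lambda\,a_k .
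$$
The $q\times2q$ matrix $M_\lambda$ has entry $\sum_e\lambda_{j,e}s^e$ at position $(s,s+j)$ for $1\le j\le q$, and zeros elsewhere.

Take the largest $j$ for which this polynomial in $s$ is nonzero. It has fewer than $2k$ roots. The rows indexed by non-roots have their last nonzero entries in distinct columns. Thus $M_\lambda$ has rank at least $q-2k$, and its restriction to $U_k$ has rank at least $q-2k-\kappa$.

Call $(a_1,\dots,a_{k-1})\in U_1\times\dots\times U_{k-1}$ *degenerate* if $\pi^\top M_\lambda$ vanishes on $U_k$ for some unit $\lambda\in\Lambda$. All sets below are semialgebraic.

Every fiber of $\pi$ has codimension at least $q$, since it is given by $q$ nontrivial equations in disjoint sets of variables. For fixed $\lambda$, the vanishing condition therefore has codimension at least $q-2k-\kappa$ in $Y_1\times\dots\times Y_{k-1}$. Restricting to the $U_i$ lowers the codimension by at most $(k-1)\kappa$. Taking the union over unit $\lambda$ lowers it by at most $\kappa$. The degenerate tuples thus have codimension at least
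$$
q-2k-(k+1)\kappa\ \ge\ km .
$$
For a nondegenerate tuple, $P_\Lambda Q=0$ imposes $km$ independent linear conditions on $a_k\in U_k$. Hence the zero set $Z$ of $P_\Lambda Q$ has codimension at least $km$ in $\prod_iU_i$.

Now consider tuples of linear maps $B_i:\mathbb R^m\to U_i$. For fixed unit vectors $\alpha_i$, the evaluation $(B_i)_i\mapsto(B_i\alpha_i)_i$ is a linear surjection. The tuples that it sends into $Z$ have codimension at least $km$. The $\alpha_i$ range over a set of dimension $k(m-1)<km$, so some tuple $(B_i)_i$ avoids $Z$ for all of them. These maps are injective, because $Q$ vanishes whenever a block is zero. Their images $A_i$ satisfy the claim with some positive constant, by compactness of the spheres.

Subspaces close to $U_1,\dots,U_k,\Lambda$ are their images under orthogonal maps close to the identity. A positive constant therefore works throughout a neighborhood. Compactness of the Grassmannians makes it uniform. ∎

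**The constants.** Fix $\eta$ as in Lemma A.2, and let $R=1+\max_{\|y\|\le\sqrt k}\|Q(y)\|$. Call a tuple $(y_1,\dots,y_p)$ in $\mathbb R^w$ *regular* if every $y_j$ has norm at most $R$ and distance at least $\eta$ from the span of its predecessors.

The Gram matrix of a regular tuple has bounded entries and determinant at least $\eta^{2p}$. There is thus a constant $\Gamma$, depending only on $k$ and $W$, such that every unit vector in the span of such a tuple equals $\sum_jc_jy_j$ with $|c_j|\le\Gamma$. Set $r=1/(4kw\Gamma)$. This completes the definition of $\mathcal N_L$.

### A.2 Hidden cubes

Fix $\mathcal M$, and extend it by identity layers so that $h_t$ is defined for all $t\ge0$.

A *tree of height $0$* is a single node with a self-loop. A *tree of height $\ell+1$* has a root with edges to the roots of finitely many disjoint trees of height $\ell$. These edges have positive weights summing to one. We write $h_t(u)$ and $g_\ell(u)$ for the states at the root of a tree $u$. Nodes read only their out-neighbors, so attaching a parent does not change these states.

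The *mirror* of a tree is obtained by negating the feature of its root. For a tree of height $\ell$, mirroring negates $g_\ell$, by (3) and the oddness of $\gamma$.

A *cube* of height $\ell$ is a family $\mathcal C=(u_\sigma)_{\sigma\in\{\pm1\}^k}$ of trees of height $\ell$. Its *signal* is
$$
2^{-k}\sum_\sigma\chi(\sigma)\,g_\ell(u_\sigma).
$$
The cube is *hidden at time $t$* if
$$
\sum_\sigma\chi(\sigma)\,\delta_{h_t(u_\sigma)}=0
$$
as a signed measure. Define $n_0=0$ and $n_{\ell+1}=k(n_\ell+1)$.

**Lemma A.3.** *For every $\ell$ and every set $I$ of $n_\ell$ consecutive times, there are $p$ cubes of height $\ell$ that are hidden at all times in $I$ and whose signals form a regular tuple. All out-degrees in their trees are at most $2^{k+1}kw$.*

*Proof.* For $\ell=0$, the set $I$ is empty. In the $j$-th cube, give $u_\sigma$ the feature $\chi(\sigma)j/w$. Its signal is the $j$-th standard basis vector, so the tuple of signals is regular.

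Assume the claim for $\ell$, and let $I$ consist of $n_{\ell+1}$ consecutive times. Split it into $k$ windows
$$
J_i=\{t_i,\dots,t_i+n_\ell\},\qquad i=1,\dots,k .
$$
For each $i$, the hypothesis gives cubes $\mathcal C_{i1},\dots,\mathcal C_{ip}$ that are hidden at all times of $J_i$ except possibly the last. Their signals $y_{i1},\dots,y_{ip}$ span a subspace of codimension $\kappa$ in $\mathbb R^w$. This span contains a subspace $U_i\subseteq Y_i$ of codimension $\kappa$ in $Y_i$.

*Step 1: a family of parents.* Take a root with feature $1$. Its children are all the trees in all the cubes $\mathcal C_{ij}$, together with their mirrors. Give each child the base weight $1/(2^{k+1}kp)$. Because of the mirrors, the mean of $g_\ell$ under these weights is zero.

For unit vectors $a_i\in U_i$, write $a_i=\sum_jc_{ij}y_{ij}$. Add
$$
r\,c_{ij}\,2^{-k}\chi(\tau)
$$
to the weight of the tree with index $\tau$ in $\mathcal C_{ij}$, and leave the mirrors unchanged. The weights still sum to one, and the choice of $r$ keeps them positive. Call the resulting tree $u(a)$. Then
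$$
g_{\ell+1}(u(a))=\Psi(1,\ a_1+\dots+a_k).
\tag{5}
$$
The children are fixed and the weights are continuous in $a$. Each map $a\mapsto h_t(u(a))$ is therefore continuous.

Suppose that $a$ and $a'$ differ only in their $i$-th component. Only the weights within the cubes $\mathcal C_{ij}$ for this $i$ differ, and those cubes are hidden at times $t_i,\dots,t_i+n_\ell-1$. At these times, the two roots receive the same measure. By induction on time,
$$
h_{t_i}(u(a))=h_{t_i}(u(a'))\quad\Longrightarrow\quad h_t(u(a))=h_t(u(a'))\ \text{ for all }t\in J_i .
\tag{6}
$$

*Step 2: one new cube.* Let $\Lambda$ be any subspace of dimension $km$, and take $A_1,\dots,A_k$ from Lemma A.2. On the product of their unit spheres, define
$$
f_{i,S}(a)=\sum_\sigma\chi_S(\sigma)\,h_{t_i}(u(\sigma a))\in\mathbb R^W,\qquad i\in S\subseteq\{1,\dots,k\}.
$$
These maps have $k2^{k-1}W=m-1$ real coordinates in total, and $f_{i,S}(\sigma a)=\chi_S(\sigma)f_{i,S}(a)$. By Lemma A.1, they have a common zero $a$.

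At this point, every Fourier coefficient of $\sigma\mapsto h_{t_i}(u(\sigma a))$ that involves $\sigma_i$ vanishes. That state is thus independent of $\sigma_i$. By (6), so is $h_t(u(\sigma a))$ for every $t\in J_i$.

Consider the cube $(u(\sigma a))_\sigma$. At a time in $J_i$, pair the indices that differ only in $\sigma_i$. Paired trees have equal states and opposite signs, so they cancel. The cube is therefore hidden throughout $I$.

Let $y$ be its signal. Since $Q$ is linear in each block,
$$
Q\Big(\sum_i\sigma_ia_i\Big)=\chi(\sigma)\,Q\Big(\sum_ia_i\Big).
$$
By (3) and (5), $y$ is within $\eta$ of $Q(\sum_ia_i)$. Hence $\|y\|\le R$ and $\|P_\Lambda y\|\ge\eta$.

*Step 3: a regular tuple.* Suppose that fewer than $p$ new cubes have been chosen. The orthogonal complement of their signals has dimension at least $w-p+1=km$. Apply Step 2 with $\Lambda$ inside this complement. The new signal has distance at least $\eta$ from the span of the previous ones. Repeating this yields the required $p$ cubes. ∎

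### A.3 The two graphs

Let $T<k^{L-1}$ be the depth of $\mathcal M$, so that $T\le n_{L-1}$. Lemma A.3 gives a cube $(u_\sigma)_\sigma$ of height $L-1$ that is hidden at times $0,\dots,T-1$. Its signal $y$ satisfies $\|y\|\ge\eta$.

Attach its trees and their mirrors to a root $v$ with feature $1$. In the first graph, all weights leaving $v$ equal $2^{-k-1}$. In the second, add $2^{-k-2}\chi(\sigma)$ to the weight of $u_\sigma$.

In $\mathcal M$, the root receives the same measure in both graphs at every layer, and the other nodes are unaffected. In $\mathcal N_L$, the mean of $g_{L-1}$ at $v$ is $0$ in the first graph and $y/4$ in the second. By (4), the outputs are $0$ and $1$. Both trees have height $L$ and out-degree at most $2^{k+1}kw$, which proves part 1.

For part 2, turn each tree into a simple graph using a large integer $N$. Recursively give every internal node $N$ children, copied from its original children in proportions within $1/N$ of the weights. Place each leaf in its own clique of $N+1$ nodes, all regarded as copies of that leaf. Then forget the directions.

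We claim that, for each fixed $t$, the states of all copies of a node converge uniformly to the state of the original as $N\to\infty$. This holds at $t=0$. If it holds at $t$, those states lie in a common compact set. The parent contributes at most $1/N$ to a node's neighbor measure, so that measure converges weakly to the original one. Continuity of $F_t$ gives the claim at $t+1$.

The same argument applies to $\mathcal N_L$. At the two roots, the outputs of $\mathcal M$ tend to a common value, while those of $\mathcal N_L$ tend to $0$ and $1$. The supremum of the error is therefore at least $1/2$. ∎

## B Proof of Theorem 2.2

Define *expressions* and their costs recursively:

- An affine function of $x_v$ has cost $1$.
- A linear combination of expressions costs the sum of their costs.
- If $f$ has cost $c$, then $\mathrm{ReLU}(f)$ and $\mathtt{mean}\,f$ each have cost $2c+1$.

Every expression is bounded over all nodes of all graphs.

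**Lemma B.1.** *Let $f$ be an expression of cost $c$, and let $a\in\mathbb R$ and $B,\varepsilon>0$. There are $c$ layers of the form (1) that, on every graph, map every register $\rho$ with $\|\rho\|_\infty\le B$ to a register within $\varepsilon$ of $\rho+af$ in the supremum norm.*

*Proof.* We use induction on the expression, for all $a,B,\varepsilon$ at once. An affine function is added exactly by one layer. For a linear combination, add the terms in turn, dividing the tolerance among them and increasing $B$ as needed.

Now let $f=\Theta(f')$, where $\Theta$ is $\mathrm{ReLU}$ or $\mathtt{mean}$. Both operations are positively homogeneous and $1$-Lipschitz in the supremum norm. Choose $M>0$ with $|a|(B+1)/M\le\varepsilon/3$, and proceed in three stages.

1. Add $Mf'$ with tolerance $\min\{1,\varepsilon/3\}$. The new register $\rho'$ satisfies $\|\rho'/M-f'\|_\infty\le(B+1)/M$.
2. Use one layer to add $(a/M)\Theta(\rho')=a\,\Theta(\rho'/M)$. This increment is within $\varepsilon/3$ of $af$.
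3. Add $-Mf'$ with tolerance $\varepsilon/3$. The hypothesis applies because the register is bounded independently of the graph.

The total error is at most $\varepsilon$, and the number of layers equals the cost of $f$. ∎

Starting from $\rho=0$, thin networks therefore approximate every expression.

**Plain networks.** The output of a plain network is itself an expression. Each layer multiplies the largest cost of a state coordinate by at most a constant that depends only on the size of its MLP. This gives the bound $C^L$.

**General networks.** Let $\mathcal E$ be the uniform closure of the set of expressions. It is closed under linear combinations, $\mathrm{ReLU}$ and $\mathtt{mean}$. By universal approximation for MLPs, it contains every continuous function of finitely many of its members.

The coordinates of $h_0$ belong to $\mathcal E$. Suppose that those of $h_t$ do, so that all states at time $t$ lie in a compact set $D$. By the Stone–Weierstrass theorem, for states and probability measures on $D$, the map $F_t(h,\mu)$ is a uniform limit of polynomials in $h$ and finitely many integrals $\int\varphi\,d\mu$ with $\varphi$ continuous. At a node, each such integral equals $\mathtt{mean}(\varphi\circ h_t)$, which belongs to $\mathcal E$. Hence the coordinates of $h_{t+1}$ belong to $\mathcal E$.

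**Width less than $d$.** By the Borsuk–Ulam theorem, $E(x)=E(-x)$ for some unit vector $x$. On a single edge, the feature pairs $(x,x)$ and $(-x,x)$ then produce identical states. The one-layer function $\langle x_v,(\mathtt{mean}\,x)(v)\rangle$ takes the values $1$ and $-1$ on them, so it cannot be approximated. ∎

## C Proof of Theorem 2.3

We combine packing digits into one register, as in [14], with shifted rounding grids, as in [29].

List the state coordinates of $\mathcal N$ and their means in order of computation as $z_1,\dots,z_J$, with the output last. Here $J\le(2L+1)w$. These quantities are bounded. Each is a function of $x_v$ and earlier quantities at $v$, or the mean of an earlier quantity. Let $\lambda\ge1$ be a common Lipschitz constant for these rules in the supremum norm. Set
$$
K=\lceil2nJ/\varepsilon\rceil,\qquad \Delta_J=\varepsilon/2,\qquad \Delta_{j-1}=\Delta_j/(6K\lambda).
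$$

The simulator stores $x_v$, a code and an accumulator, and it performs runs $i=0,\dots,K-1$. In run $i$, it computes each $z_j$ from the previously stored values and rounds it down to the grid $\Delta_j(\mathbb Z+i/K)$. The rounding map is modified within distance less than $\Delta_j/(6K)$ of the grid to make it continuous.

Only finitely many grid points are relevant, so their indices can be appended to the code as digits in a large base. The decoding maps are specified on finitely many integers, and we extend them continuously to $\mathbb R$. Each $z_j$ then takes one layer. At the end of a run, the simulator clips the decoded output to $[0,1]$, adds $1/K$ times this value to the accumulator, and resets the code.

Fix a graph with at most $n$ nodes. Call a run *safe* if every true value $z_j(v)$ is at distance at least $\Delta_j/(3K)$ from that run's grid. Grids of different runs are at least $\Delta_j/K$ apart. Each pair $(j,v)$ therefore spoils at most one run, and at most $nJ$ runs are unsafe.

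In a safe run, every stored value equals the rounded true value, by induction on $j$. Indeed, the value computed before rounding has error at most $\lambda\Delta_{j-1}=\Delta_j/(6K)$. It lies in the same grid cell as the true value and outside the modified region.

Safe runs thus have output error at most $\varepsilon/2$, and unsafe runs have error at most $1$. The accumulated error is at most $\varepsilon/2+nJ/K\le\varepsilon$. The depth is $K(J+1)=O(nw^2L^2/\varepsilon)$. ∎
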